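\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx,tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{obs}[thm]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\operatorname{dif}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Stability for a Combinatorial Problem\\ from Machine Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of witnesses of size $q$ that are consistent with a class of $k$ concepts on $n$ examples. H{\aa}vardstun, Kratochv\'{\i}l, Sunde and Telle \cite{HKST} showed that this number is smallest when the concepts are the numbers $0,\ldots,k-1$ written in binary. We prove a stability version of their theorem for all $n$, $k$ and $q<n$. If a class exceeds the minimum by $\Delta$, then up to symmetry it has the same consistent witnesses as the binary class, with at most $801\frac{n}{n-q}\Delta$ exceptions. This is best possible apart from the absolute constant. It determines all minimizers, and it extends the edge-isoperimetric stability theorem of Ellis, Keller and Lifshitz \cite{EKL} to faces of every dimension. We also show that the binary class remains optimal when any nondecreasing concave function is applied to the count on each set of $q$ examples.
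\end{abstract}

\section{Introduction}

In \emph{machine teaching} \cite{GK} a teacher identifies a concept to a learner through a small set of labelled examples, called a \emph{witness}. A class of $k$ concepts on $n$ examples is a $k\times n$ binary matrix $M$ with distinct rows. The consistent witnesses on a set $Q$ of examples are then the distinct rows of the submatrix with columns $Q$. Let $m_q(M)$ be the total number of consistent witnesses of size $q$.

The Greedy teacher of \cite{Greedy} uses up the small consistent witnesses before it turns to larger ones, so its analysis calls for lower bounds on $m_q(M)$. Confirming a conjecture from that paper, H{\aa}vardstun, Kratochv\'{\i}l, Sunde and Telle \cite{HKST} proved that $m_q$ is minimized by the matrix $H_{n,k}$ that lists $0,\ldots,k-1$ in binary. Geometrically, $m_q(M)$ counts the $(n-q)$-dimensional faces of the hypercube that contain a row of $M$. After taking complements, their theorem is therefore equivalent to the face-isoperimetric inequality of Bollob\'as and Radcliffe \cite{BR}; see also \cite{BL,Simon}. Lev and Rudnev \cite{LR} solved the cases $q=1$ and $q=n-1$ over an infinite alphabet.

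In this paper we ask what a class must look like if it comes close to the minimum. For $q=n-1$ the problem is edge isoperimetry in the hypercube \cite{Harper,Hart}, and the answer is known. Approximation by subcubes was studied in \cite{Ellis,KL}, and Ellis, Keller and Lifshitz \cite{EKL} proved that a set of any size spanning $\Delta$ fewer edges than the maximum differs from an extremal set in $O(\Delta)$ vertices. For other values of $q$, the nearest results we know of are stability theorems for related inequalities. They give closeness to a complete hypergraph in the Kruskal--Katona theorem \cite{Keevash}, and closeness to a box, with a dimension-dependent constant, in the uniform cover inequality \cite{EFKY}. Neither compares a matrix with the exact minimum of $m_q$ for arbitrary $k$.

We prove a linear stability bound for all $q<n$ and all $k$, with the optimal dependence on $n$ and $q$ and with no assumption that $\Delta$ is small. The case $q=n-1$ recovers the theorem of \cite{EKL}; our contribution is the range $q\le n-2$. From \cite{EKL} we take the plan of inducting on half-cubes, altering the set in small steps, and improving a rough estimate on one or two coordinates. The main new ingredient is Lemma~\ref{step}, which controls these steps for faces of every dimension.

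Section~\ref{sec:two} states the results. Section~\ref{sec:three} reduces the main theorem to a statement about sets that admit no cheap improvement, and Section~\ref{sec:four} proves that statement. Section~\ref{sec:five} treats sharpness and equality. In Section~\ref{sec:six} we strengthen the theorem of \cite{HKST} in a second way, to concave functions of the counts.

\section{Statement of the main theorem}\label{sec:two}

We use the notation of \cite{HKST}. Thus $\mathcal M_{n,k}$ is the set of $k\times n$ binary matrices with distinct rows, $M(Q)$ is the restriction of $M$ to the columns in $Q$, and $\dif$ counts distinct rows. We write $[a,b]$ for an interval of integers and $|y|$ for the Hamming weight of a vector or integer $y$. Put
\[
m_q(M)=\sum_{Q\in\binom{[1,n]}{q}}\dif(M(Q)),\qquad h_q(n,k)=m_q(H_{n,k}).
\]
The only earlier result we rely on is \cite[Theorem 2.1 and Lemma 4.1]{HKST}: for $1\le q\le n$ and $M\in\mathcal M_{n,k}$,
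\begin{equation}\label{known}
m_q(M)\ \ge\ h_q(n,k)=\sum_{y=0}^{k-1}\binom{n-|y|}{n-q}.
\end{equation}

A \emph{$q$-pattern} of $M$ is a pair $(Q,w)$ where $|Q|=q$ and $w$ is a row of $M(Q)$. Let $\dist_q(M,M')$ be the number of $q$-patterns that occur in exactly one of $M$ and $M'$. A \emph{copy} of a matrix is obtained by permuting its rows and columns and complementing some columns.

\begin{thm}\label{main}
Let $1\le q<n$ and $M\in\mathcal M_{n,k}$. There is a copy $H$ of $H_{n,k}$ such that
\[
m_q(M)\ \ge\ h_q(n,k)+\frac1{801}\cdot\frac{n-q}{n}\,\dist_q(M,H).
\]
\end{thm}

Only the absolute constant can be improved.

\begin{obs}\label{sharp}
Let $1\le q<n$, and let $k$ be a power of two with $4\le k\le2^{n-1}$. There is an $M\in\mathcal M_{n,k}$ such that every copy $H$ of $H_{n,k}$ satisfies
\[
0<m_q(M)-h_q(n,k)\le 2\,\frac{n-q}{n}\,\dist_q(M,H).
\]
\end{obs}

\begin{coll}\label{equality}
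Let $1\le q<n$, and let $k^+$ be the least integer with $k^+\ge k$ and $|k^+|\le q$. A matrix $M\in\mathcal M_{n,k}$ has $m_q(M)=h_q(n,k)$ if and only if all its rows belong to one copy of $H_{n,k^+}$.
\end{coll}

Our second result is independent of Theorem~\ref{main}.

\begin{thm}\label{concave}
Let $1\le q\le n$ and $M\in\mathcal M_{n,k}$. For every nondecreasing concave function $\Phi:(0,\infty)\to\mathbb R$,
\[
\sum_{|Q|=q}\Phi(\dif(M(Q)))\ \ge\ \sum_{|Q|=q}\Phi(\dif(H_{n,k}(Q))).
\]
\end{thm}

The choice $\Phi(x)=x$ is the inequality in \eqref{known}. The choice $\Phi=\log$ shows that $H_{n,k}$ also minimizes the product of the counts.

The principal steps towards Theorem~\ref{main} fit together as follows.

\begin{center}
\resizebox{\linewidth}{!}{
\begin{tikzpicture}[every node/.style={draw,rounded corners}]
\node (a) at (0,1.2) {Lemma \ref{split}};
\node (b) at (0,0) {Lemma \ref{merge}};
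\node (c) at (2.8,1.2) {Lemma \ref{step}};
\node (d) at (2.8,0) {Lemma \ref{gaps}};
\node (e) at (5.6,1.2) {Lemma \ref{stage}};
\node (f) at (5.6,0) {Cor.\ \ref{cross}};
\node[fill=black!10] (g) at (8.4,0) {Thm.\ \ref{rigid}};
\node[fill=black!10] (h) at (11.2,0) {Thm.\ \ref{main}};
\draw[->] (a)--(c); \draw[->] (b)--(c); \draw[->] (b)--(d);
\draw[->] (c)--(e); \draw[->] (e)--(f); \draw[->] (d)--(f);
\draw[->] (f)--(g); \draw[->] (g)--(h);
\end{tikzpicture}}
\end{center}

\section{A sufficient condition}\label{sec:three}

We identify a matrix with its set of rows and an integer with its binary representation, and we put $I_k=[0,k-1]$. Fix $s\ge1$, which plays the role of $n-q$. An \emph{$s$-face} of a cube is obtained by leaving $s$ coordinates free and fixing the others.

For $N\le n$ we regard $\Omega=\{0,1\}^N$ as a subset of $\{0,1\}^n$ by padding with zeros. For $X,Y\subseteq\Omega$, let $F_n(X)$ be the number of $s$-faces of $\{0,1\}^n$ that meet $X$, and let $e_n(X,Y)$ be the number that meet $X$ and miss $Y$. Define
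\begin{gather*}
f_n(k)=F_n(I_k)=\sum_{y<k}\binom{n-|y|}{s},\qquad \Delta_n(X)=F_n(X)-f_n(|X|),\\
d_n(X,Y)=e_n(X,Y)+e_n(Y,X).
\end{gather*}
We have $\Delta_n\ge0$, by \eqref{known} if $n>s$ and trivially otherwise. The function $d_n$ satisfies the triangle inequality, and $d_n=\dist_{n-s}$ for $n>s$.

A \emph{half-cube} of $\Omega$ is obtained by fixing one coordinate. A \emph{half} of $X$ is its intersection with a half-cube. Put $\eta=1/400$ and $\eps=s/n$, and call $X$ \emph{rigid} if
\[
\Delta_n(X)-\Delta_n(Y)\le\eta\eps\, d_n(X,Y)\qquad\text{for all }Y\subseteq\Omega .
\]
We will deduce Theorem~\ref{main} from the following statement, which is proved in Section~\ref{sec:four}.

\begin{thm}\label{rigid}
Let $n>s$ and $1\le N\le n$, and let $X\subseteq\Omega$ be rigid. There is a set $Y\subseteq\Omega$ that misses or contains a half-cube and satisfies $d_n(X,Y)=0$ and $\Delta_n(Y)\le\Delta_n(X)$.
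\end{thm}

We write $X=(K,L)$ when $K$ and $L$ are opposite halves of $X$. To compare them, we delete the splitting coordinate and view both as subsets of $\{0,1\}^{N-1}$. Let $F'_n$ and $e'_n$ be the analogues of $F_n$ and $e_n$ for $(s-1)$-faces.

\begin{lemma}\label{split}
For $1\le N\le n$ and $X=(K,L)$,
\begin{align}
F_n(X)&=F_{n-1}(K)+F_{n-1}(L)+F'_{n-1}(K\cup L),\label{split1}\\
e_n(L,K)&=e_{n-1}(L,K)+e'_{n-1}(L,K)\le\tfrac ns\,e'_{n-1}(L,K),\label{split2}\\
F_n(X)&\ge F_n(K)+F_{n-1}(L)+\tfrac sn\,e_n(L,K).\label{split3}
\end{align}
If $L\subseteq K$, then $F_n(X)=F_n(K)+F_{n-1}(L)$.
\end{lemma}

\begin{proof}
All terms vanish if $n<s$, so let $n\ge s$. The identities in \eqref{split1} and \eqref{split2} sort the faces by whether the splitting coordinate is free. An $s$-face of $\{0,1\}^{n-1}$ that meets $L$ and misses $K$ has at least $s$ facets that do the same, and each $(s-1)$-face lies in $n-s$ faces of dimension $s$. Hence $s\,e_{n-1}(L,K)\le(n-s)e'_{n-1}(L,K)$, which completes \eqref{split2}. Subtracting \eqref{split1} for $(K,\emptyset)$ from \eqref{split1} for $(K,L)$ gives
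\[
F_n(X)=F_n(K)+F_{n-1}(L)+e'_{n-1}(L,K),
\]
and the remaining claims follow.
\end{proof}

\begin{obs}\label{full}
Let $C=\{0,1\}^{N-1}$, $X=(C,L)$ and $X'=(C,L')$. Then $\Delta_n(X)=\Delta_{n-1}(L)$ and $d_n(X,X')=d_{n-1}(L,L')$.
\end{obs}

\begin{proof}
The faces that meet $X$ and miss its half $C$ correspond to the $s$-faces of $\{0,1\}^{n-1}$ that meet $L$. Moreover, $(C,I_b)=I_{2^{N-1}+b}$.
\end{proof}

The penalized minimum in the next proof is a finite form of Ekeland's principle \cite{Ekeland}. A similar device is used for Euclidean isoperimetry in \cite{CL}.

\begin{lemma}\label{reduction}
Theorem~\ref{main} follows from Theorem~\ref{rigid}.
\end{lemma}

\begin{proof}
We prove by induction on $N$, for all $n\ge\max\{N,s\}$, that every $A\subseteq\Omega$ satisfies $\eta\eps\,d_n(A,G)\le\Delta_n(A)$ for the image $G$ of some $I_{k'}$ under a symmetry of $\Omega$. Here $k'$ need not equal $|A|$. If $N=0$ or $n=s$, then $G=I_{|A|}$ is at distance zero.

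Otherwise choose $X\subseteq\Omega$ minimizing $\Delta_n(X)+\eta\eps\,d_n(A,X)$. By the triangle inequality $X$ is rigid. The set $Y$ from Theorem~\ref{rigid} satisfies
\[
\Delta_n(Y)+\eta\eps\,d_n(A,Y)\le\Delta_n(A),
\]
so it is enough to prove the claim for $Y$. If $Y$ misses a half-cube, we use the induction hypothesis for $(n,N-1)$. If $Y=(C,L)$ as in Observation~\ref{full}, we apply it to $L$ with parameters $(n-1,N-1)$, noting that $s/(n-1)\ge\eps$, and add the half-cube $C$ to the resulting set. This proves the claim.

Let $H$ be the image of $I_{|A|}$ under the same symmetry as $G$. Since $G$ and $H$ are nested,
\[
d_n(G,H)=|F_n(G)-F_n(H)|\le d_n(A,G)+\Delta_n(A).
\]
Thus $H\subseteq\Omega$ satisfies
\begin{equation}\label{final}
d_n(A,H)\le 2d_n(A,G)+\Delta_n(A)\le 801\,\tfrac ns\,\Delta_n(A).
\end{equation}
Now take $N=n$ and $s=n-q$.
\end{proof}

\section{Proving Theorem \ref{rigid}}\label{sec:four}

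We will move the smallest half of a rigid set, or of its complement, into the opposite half-cube in small stages. Rigidity excludes certain sizes for the shrinking half, and the stages are too small to jump over those sizes. In a counterexample this forces two coordinates to be nearly constant, and these two coordinates then give a cheap improvement.

Fix a rigid set $X$. We are in the \emph{sparse case} if $|X|\le2^{N-1}$, and in the \emph{dense case} otherwise. For $T\subseteq\Omega$ and $j\ge0$ put
\[
\begin{array}{llll}
\text{sparse case:}&\sigma=1,&T^*=T,&W(j)=\binom{n-j}{s}\ \ (0\text{ if }j>n),\\[3pt]
\text{dense case:}&\sigma=-1,&T^*=\Omega\setminus T,&W(j)=\binom{n-N+j}{s}.
\end{array}
\]
In both cases define
\[
\delta(T)=\Delta_n(T^*),\quad d(T,U)=d_n(T^*,U^*),\quad \phi_j(a)=\sum_{y<a}W(j+|y|),\quad\lambda=\phi_1 .
\]
Each $\phi_j$ is nondecreasing. The function $\sigma W$ is nonincreasing, and the identity $\binom as-\binom{a-1}s=\frac sa\binom as$ gives
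\begin{equation}\label{ratio}
\sigma\bigl(W(j)-W(j+1)\bigr)\ge\eps\max\{W(j),W(j+1)\}\qquad(0\le j<N).
\end{equation}
Sorting integers by their last or first digit gives
\begin{equation}\label{digits}
\begin{aligned}
\phi_j(a)&=\phi_j(\lceil a/2\rceil)+\phi_{j+1}(\lfloor a/2\rfloor),\\
\phi_j(2^t+a)&=\phi_j(2^t)+\phi_{j+1}(a)\qquad(a\le2^t).
\end{aligned}
\end{equation}

Let $S=X^*$, and in this section let $k=|S|\le2^{N-1}$. If $k\le1$, then $Y=X$ satisfies the theorem. So we may write $k=2^m+r$ with $1\le r\le2^m$, and then $N\ge m+2$. Put
\[
p=2^{m-1},\qquad \Lambda=\lambda(\max\{r,p\}).
\]

\begin{obs}\label{scale}
We have $\lambda(\lfloor k/2\rfloor)\le\phi_0(k)-\phi_0(\lceil k/4\rceil)\le3\Lambda$. In the dense case, moreover, $\phi_0(k)\le3\Lambda$.
\end{obs}

\begin{proof}
By \eqref{digits} the middle expression is $\lambda(\lfloor k/2\rfloor)+\lambda(\lfloor\lceil k/2\rceil/2\rfloor)$. Let $c=\max\{r,p\}$, so that $k\le3c$. In the sparse case the expression is at most $\lambda(2c)+\lambda(c)\le3\Lambda$. In the dense case $\phi_0(k)=\phi_0(p)+\lambda(p)+\lambda(r)\le3\Lambda$ if $m\ge1$, and $\phi_0(2)\le2\lambda(1)$ if $m=0$.
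\end{proof}

The next inequality is a weighted form of Graham's lemma \cite{Graham,JT}. We include a proof.

\begin{lemma}\label{merge}
For either choice of $(\sigma,W)$, all $j\ge0$ and all $a\ge b\ge0$,
\[
\sigma\bigl(\phi_j(a)+\phi_{j+1}(b)-\phi_j(a+b)\bigr)\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\psi_j=\sigma\phi_j$ and induct on $a+b$. Equality holds for $b=0$ and for $a=b$, so let $a>b\ge1$. Put $a_0=\lceil a/2\rceil$ and $a_1=\lfloor a/2\rfloor$. Define $b_0,b_1$ in the same way, but interchange them if $a$ and $b$ are both odd. Then $a_i\ge b_i$ and $a_0+b_0=\lceil(a+b)/2\rceil$. Since $\sigma W$ is nonincreasing, \eqref{digits} gives $\psi_{j+1}(b)\ge\psi_{j+1}(b_0)+\psi_{j+2}(b_1)$. Therefore
\begin{align*}
\psi_j(a)+\psi_{j+1}(b)&\ge\psi_j(a_0)+\psi_{j+1}(b_0)+\psi_{j+1}(a_1)+\psi_{j+2}(b_1)\\
&\ge\psi_j(a_0+b_0)+\psi_{j+1}(a_1+b_1)=\psi_j(a+b).\qedhere
\end{align*}
\end{proof}

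For the sparse weights the lemma reads
\begin{equation}\label{fmerge}
f_{n-j}(a+b)\le f_{n-j}(a)+f_{n-j-1}(b)\qquad(a\ge b),
\end{equation}
and we may use this in both cases. Define
\begin{align*}
\gamma(b)&=\sigma\bigl(\phi_0(k-b)+\lambda(b)-\phi_0(k)\bigr)\qquad(0\le b\le k/2),\\
\mu(a,b)&=\sigma\bigl(\lambda(a)+\lambda(b)-\lambda(a+b)\bigr).
\end{align*}
Lemma~\ref{merge} gives $\gamma\ge0$. For $b\le a$ it also gives $\mu(a,b)\ge\sigma(\phi_1(b)-\phi_2(b))$. By \eqref{ratio} and \eqref{digits},
\begin{equation}\label{mu}
\mu(a,b)\ge\eps\max\{\phi_1(b),\phi_2(b)\}\ge\tfrac\eps2\lambda(2b)\qquad(b\le a,\ a+b\le 2^{N-1}).
\end{equation}

Call $[0,r]$ a \emph{gap}, and call $[r,p]$ a gap as well if $r<p$. Inside a gap, $\gamma$ can be small only near the endpoints.

\begin{lemma}\label{gaps}
If $b$ lies in a gap $[\beta_1,\beta_2]$, then
\[
\min\{\lambda(b)-\lambda(\beta_1),\ \lambda(\beta_2)-\lambda(b)\}\le2\gamma(b)/\eps .
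\]
\end{lemma}

\begin{proof}
\textbf{Case 1} (the gap $[0,r]$). By \eqref{digits}, $\gamma(b)=\mu(b,r-b)$. If $b\le r-b$, then \eqref{mu} gives $\lambda(b)\le\gamma(b)/\eps$. Otherwise it gives $\lambda(r)-\lambda(b)\le\lambda(r-b)+\gamma(b)\le2\gamma(b)/\eps$.

\textbf{Case 2} (the gap $[r,p]$). Let $c\ge c'$ be the numbers $b$ and $p+r-b$. Both lie in $[r,p]$, and \eqref{digits} gives
\[
\gamma(b)=\sigma\bigl(\lambda(c)+\lambda(c')-\lambda(p)-\lambda(r)\bigr).
\]
By Lemma~\ref{merge}, $\sigma(\phi_0(c)+\lambda(c'))\ge\sigma\phi_0(p+r)=\sigma(\phi_0(p)+\lambda(r))$. Substituting and using \eqref{ratio}, we get
\[
\gamma(b)\ge\sum_{c\le y<p}\sigma\bigl(W(|y|)-W(|y|+1)\bigr)\ge\eps\bigl(\lambda(p)-\lambda(c)\bigr).
\]
This settles the case $b=c$. If $b=c'$, then $\lambda(b)-\lambda(r)\le\lambda(p)-\lambda(c)+\gamma(b)\le2\gamma(b)/\eps$.
\end{proof}

We next relate these numbers to sets. As an argument of $\delta$ or $d$, a half is always regarded as a subset of $\Omega$, lying in its own half-cube.

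\begin{lemma}\label{sets}
If $U\subseteq T\subseteq\Omega$, then
\begin{equation}\label{nested}
d(T,U)=\phi_0(|T|)-\phi_0(|U|)+\sigma\bigl(\delta(T)-\delta(U)\bigr).
\end{equation}
If $U$ is a half of $T$, then
\begin{equation}\label{half}
\delta(T)-\delta(U)\ge\sigma\bigl(\phi_0(|U|)+\lambda(|T\setminus U|)-\phi_0(|T|)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $\phi_0(a)=f_n(a)$ in the sparse case, and $\phi_0(a)=f_n(2^N)-f_n(2^N-a)$ in the dense case. Since $d(T,U)=\sigma(F_n(T^*)-F_n(U^*))$, this gives \eqref{nested}.

With $b=|T\setminus U|$, inequality \eqref{half} is now equivalent to $\sigma d(T,U)\ge\sigma\lambda(b)$. In the sparse case \eqref{split3} gives $d(T,U)\ge f_{n-1}(b)=\lambda(b)$. In the dense case write $T^*=(A,B)$ and $U^*=(\{0,1\}^{N-1},B)$, where $|A|=2^{N-1}-b$. By Lemma~\ref{split},
\[
d(T,U)\le f_n(2^{N-1})-F_n(A)\le f_n(2^{N-1})-f_n(2^{N-1}-b)=\lambda(b).\qedhere
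\]
\end{proof}

To \emph{sweep} a set, write it as $(K,L)$ with $L$ a smallest of its $2N$ halves. Go through all $z\in\{0,1\}^{N-1}$ in order of nondecreasing weight, and for each $z$ perform the \emph{step}
\[
(K,L)\ \longmapsto\ \bigl(K\cup(L+z),\ L\cap(K+z)\bigr),
\]
with addition modulo $2$. This is a form of Dyson's transform \cite{Dyson}, and it takes the place of the shifts of Daykin \cite{Daykin} used in \cite{EKL}. Each step preserves the total size, while $K$ grows and $L$ shrinks. From step $z$ onwards we have $L+z\subseteq K$. At the end, therefore, $L$ is empty or $K$ fills its half-cube.

\begin{lemma}\label{step}
Suppose that step $z$ of a sweep takes $T=(K,L)$ to $T'=(K',L')$. Then $g=\delta(T)-\delta(T')$ is nonnegative, and the following hold.
\begin{enumerate}
\item[(a)] If $|z|\ge2$, then $\eps\,d(K,K')\le2g$.
\item[(b)] If $|z|\le1$, there is a set $R\subseteq T$ with $|R|\ge|T|/4$, $\delta(R)\le\delta(T)$ and
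\[
\eps\,d(K,K')\le g+\delta(T)-\delta(R).
\]
For $z=0$ we may take $R=K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T^*=(A,B)$, where $(A,B)=(K,L)$ in the sparse case, and $A,B$ are the complements of $L,K$, respectively, in the dense case. In both cases the step replaces $A$ and $B$ by $A'=A\cup(B+z)$ and $B'=B\cap(A+z)$, and the starred sets themselves undergo a sweep. Put
\[
J=B+z,\qquad \nu=e_n(J,A),\qquad\omega=e_{n-1}(B,B')=e_{n-1}(J,J\cap A).
\]
Then $d(K,K')=\nu$ in the sparse case, and $d(K,K')=\omega$ in the dense case by Observation~\ref{full}. If $z=0$, then $g=\omega-e_{n-1}(J,A)$ by \eqref{split1}. If $z\neq0$, then $B\subseteq A$ and $B'\subseteq A'$, so $g=\omega-\nu$ by Lemma~\ref{split}. We claim that
\begin{equation}\label{count}
\omega\ge e_{n-1}(J,A)+|z|\,e'_{n-1}(J,A).
\end{equation}

Let $P$ be a face that meets $J$ and misses $A$. Let $i$ be in the support of $z$, and let $u_i$ be the corresponding unit vector. Step $z+u_i$ has already been performed, so $J+u_i\subseteq A$. Hence $P+u_i$ misses $J$, and in particular $i$ is not free in $P$. If $P$ has dimension $s$, it is counted by $\omega$. If it has dimension $s-1$, each of the $|z|$ faces $P\cup(P+u_i)$ is counted by $\omega$. Such a face determines $i$, as its only free coordinate in the support of $z$, and it determines $P$, as the side that meets $J$. Thus all the faces listed are distinct, and \eqref{count} holds.

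By \eqref{count} and \eqref{split2} we have $g\ge0$, and $g\ge\eps\nu$ if $|z|\ge2$. In all cases $d(K,K')\le g+\nu$, so (a) follows. For (b) it remains to find $R$ with $\delta(T)\ge\delta(R)+\eps\nu$.

\textbf{Case 1} ($z=0$). As $|A|\ge|B|$, inequalities \eqref{split3} and \eqref{fmerge} give
\[
\delta(T)\ge\Delta_n(A)+\Delta_{n-1}(B)+\eps\nu.
\]
The number $\delta(K)$ equals $\Delta_n(A)$ in the sparse case and $\Delta_{n-1}(B)$ in the dense case.

\textbf{Case 2} ($z=u_i$). Split $A=(A_0,A_1)$ and $B=(B_0,B_1)$ along coordinate $i$. No earlier step has changed the $i$-th coordinate of a point, so $B$ is still no larger than either half of $T^*$ along $i$. This means that $|B_1|\le|A_0|$ and $|B_0|\le|A_1|$. By symmetry assume $|A_0|+|B_1|\ge|A_1|+|B_0|$. Three applications of \eqref{fmerge} give
\begin{align*}
f_n(|T^*|)&\le f_n(|A_0|+|B_1|)+f_{n-1}(|A_1|+|B_0|)\\
&\le f_n(|A_0|)+f_{n-1}(|B_1|)+f_{n-1}(|A_1|)+f_{n-2}(|B_0|).
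\end{align*}
On the other hand $F_n(T^*)=F_n(A)+F_{n-1}(B)$, and \eqref{split3} gives
\begin{align*}
F_n(A)&\ge F_n(A_0)+F_{n-1}(A_1)+\eps\,e_n(A_1,A_0),\\
F_{n-1}(B)&\ge F_{n-1}(B_1)+F_{n-2}(B_0)+\eps\,e_{n-1}(B_0,B_1).
\end{align*}
Since $i$ is not free in any face counted by $\nu$, and $B_1\subseteq A_1$,
\[
\nu=e_{n-1}(B_1,A_0)+e_{n-1}(B_0,A_1)\le e_n(A_1,A_0)+e_{n-1}(B_0,B_1).
\]
Together these inequalities give
\[
\delta(T)\ge\Delta_n(A_0)+\Delta_{n-2}(B_0)+\eps\nu .
\]
Also $|A_0|\ge|T^*|/4\ge|B_0|$. In the sparse case take $R=A_0$. In the dense case let $R$ be the complement of $B_0$ in its quarter of $\Omega$. Then $|R|\ge|T|/4$, and $\delta(R)=\Delta_{n-2}(B_0)$ by two applications of Observation~\ref{full}.
\end{proof}

We will also sweep a set that lies in a half-cube $\Omega'$, treating $\Omega'$ as the whole cube. Lemma~\ref{step} remains valid for such a sweep. Indeed, its proof puts no restriction on $|T|$, so we can apply it with parameters $(n,N-1)$ in the sparse case and $(n-1,N-1)$ in the dense case. By Observation~\ref{full} this leaves $\delta$ and $d$ unchanged on subsets of $\Omega'$, and it replaces $\eps$ by a number between $\eps$ and $1$. The next two statements cover both kinds of sweep.

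A \emph{stage} is either a single step with $|z|\le1$, or all steps with $|z|\ge2$ together. The \emph{sets of a stage} are the sets $T,T',K,K',R$ that Lemma~\ref{step} associates with its steps.

\begin{lemma}\label{stage}
Consider a stage in the sweep of a set of size $k$, during which $|L|$ goes from $b$ to $b'$. Suppose that the values of $\delta$ on its sets differ by at most $\eps\theta$. Then $\gamma(b),\gamma(b')\le\eps\theta$ and $\lambda(b)-\lambda(b')\le3\theta$.
\end{lemma}

\begin{proof}
Let the stage take $T=(K,L)$ to $T'=(K',L')$. By \eqref{half},
\[
\delta(K)\le\delta(K)+\gamma(b)\le\delta(T),\qquad \delta(K')\le\delta(K')+\gamma(b')\le\delta(T').
\]
This gives the first claim. Lemma~\ref{step}, summed over the steps of the stage, gives $d(K,K')\le2\theta$. By \eqref{nested} and the definition of $\gamma$,
\[
\lambda(b)-\lambda(b')=d(K,K')+\sigma\bigl(\delta(K)+\gamma(b)-\delta(K')-\gamma(b')\bigr)\le2\theta+\eps\theta.\qedhere
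\]
\end{proof}

\begin{coll}\label{cross}
Suppose that every stage of a sweep satisfies the hypothesis of Lemma~\ref{stage}. Let $[\beta_1,\beta_2]$ be a gap with $\lambda(\beta_2)-\lambda(\beta_1)>7\theta$. If the sweep ends with $|L|\le\beta_1$, then it starts with $\lambda(|L|)\le\lambda(\beta_1)+2\theta$.
\end{coll}

\begin{proof}
We go backwards through the stages. If $\lambda(b')\le\lambda(\beta_1)+2\theta$, then $\lambda(b)\le\lambda(\beta_1)+5\theta<\lambda(\beta_2)-2\theta$. So either $b\le\beta_1$, or $b$ lies in the gap and Lemma~\ref{gaps} applies. In both cases $\lambda(b)\le\lambda(\beta_1)+2\theta$.
\end{proof}

Rigidity enters through the following estimate. Let $\mathcal T$ be a family of subsets of $\Omega$ that contains $S$ and has $\delta(T)\le\delta(S)$ for all $T\in\mathcal T$. Define its \emph{drop} by $\theta=\max_{T\in\mathcal T}(\delta(S)-\delta(T))/\eps$. Suppose that every member can be reached from $S$ in at most $t$ moves between nested members, each move changing $\phi_0(|T|)$ by at most $D$. By \eqref{nested}, each move covers distance at most $D+\theta$. Rigidity therefore gives
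\begin{equation}\label{chain}
\theta\le\eta\, t\,(D+\theta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Write $S=(K,L)$ with $L$ a smallest half, and put $b=|L|$ and $\ell=\lambda(b)$.

\medskip\noindent\textbf{Step 1 (deleting the smallest half).}
By \eqref{half}, $\delta(S)-\delta(K)\ge\gamma(b)\ge0$. Let $\theta_0$ be the drop of $\{S,K\}$. Then $\phi_0(k)-\phi_0(k-b)\le\ell+\gamma(b)\le\ell+\theta_0$, and \eqref{chain} gives $\theta_0\le\ell/398$. If $\ell=0$, then $d(S,K)=0$ by \eqref{nested}, and $Y=K^*$ satisfies the theorem.

From now on we assume $\ell>0$ and derive a contradiction. First we note that
\begin{equation}\label{rsmall}
\lambda(r)\le2\ell .
\end{equation}
This is clear if $b\ge r$. Otherwise it follows from Lemma~\ref{gaps}, which gives $\min\{\ell,\lambda(r)-\ell\}\le2\theta_0<\ell$. Also $\Lambda>0$, by Observation~\ref{scale}.

\medskip\noindent\textbf{Step 2 (finding two small halves).}
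Sweep $S=(K,L)$. Since $k\le2^{N-1}$, the smaller half becomes empty, so the resulting set $S'$ lies in a half-cube $\Omega'$. Now sweep $S'=(K',L')$ inside $\Omega'$. This second sweep ends with a smaller half of size $\max\{0,k-2^{N-2}\}\le r$.

Let $\mathcal T$ consist of the sets of all stages of both sweeps. By Lemma~\ref{step} and \eqref{half}, they all have $\delta(T)\le\delta(S)$ and $k/4\le|T|\le k$. Each is reached from $S$ in at most five moves, the longest route being
\[
S\supseteq K\subseteq S'\supseteq K'\subseteq T\supseteq R .
\]
By \eqref{chain} and Observation~\ref{scale}, the drop $\theta$ of $\mathcal T$ satisfies $\theta\le5\eta(3\Lambda+\theta)$. Hence $\theta<\Lambda/26$.

If $\lambda(r)>7\theta$, then Corollary~\ref{cross}, applied to the first sweep and the gap $[0,r]$, gives $\ell\le2\theta$. This contradicts \eqref{rsmall}. So $\lambda(r)\le7\theta<\Lambda$. It follows that $r<p$, $\Lambda=\lambda(p)$ and $\lambda(p)-\lambda(r)>7\theta$. Applying Corollary~\ref{cross} to both sweeps and the gap $[r,p]$, we obtain
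\[
\ell\le9\theta,\qquad\lambda(|L'|)\le9\theta .
\]

\medskip\noindent\textbf{Step 3 (deleting both halves).}
Let $S_1=(K_1,L_1)=(K\cup L,K\cap L)$ be the result of the first step of the first sweep. Let $U$ be the half-cube of $\Omega$, in the splitting coordinate of the second sweep, with $L'=S'\cap U$. Put
\[
a=|K_1\cap U|,\quad b_1=|L_1|,\quad c=a+b_1,\quad Z=K_1\setminus U,\quad \ell'=\ell+\lambda(a).
\]
Since $K_1\subseteq S'$, we have $a\le|L'|$, and so $0<\ell'\le18\theta<0.7\Lambda$. Since $L$ is a smallest half of $S$, we have $b_1\le b\le|S\cap U|\le2a$. Two applications of \eqref{half} give
\[
\delta(S_1)-\delta(Z)\ \ge\ \Gamma:=\sigma\bigl(\phi_0(k-c)+\lambda(a)+\lambda(b_1)-\phi_0(k)\bigr).
\]

We claim that $c<p$. Suppose otherwise. In the sparse case \eqref{mu} gives $\Lambda\le\lambda(c)\le\lambda(a)+\lambda(b_1)\le\ell'$, which is false. In the dense case $\phi_0(k)-\phi_0(k-c)\ge\phi_0(2p+r)-\phi_0(p+r)=\Lambda$, so $\delta(S)\ge\Gamma>0.3\Lambda$. But $\delta(\emptyset)=0$, so rigidity, \eqref{nested} and Observation~\ref{scale} give $\delta(S)\le\eta\,d(S,\emptyset)\le\eta\,\phi_0(k)\le3\eta\Lambda$. This proves the claim.

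Now $\Gamma=\gamma(c)+\mu(a,b_1)$ is a sum of two nonnegative terms, and in particular $\delta(Z)\le\delta(S)$. Let $\theta'$ be the drop of $\{S,K,S_1,K_1,Z\}$. Then $\gamma(b)$ and $\Gamma$ are at most $\eps\theta'$. Hence each of the moves in $S\supseteq K\subseteq S_1\supseteq Z$ and $K\subseteq K_1$ changes $\phi_0$ by at most $\ell'+\theta'$. By \eqref{chain}, $\theta'\le3\eta(\ell'+2\theta')$, and so
\begin{equation}\label{tiny}
\theta'<\ell'/100 .
\end{equation}

Since $2\min\{a,b_1\}\ge b_1$, inequality \eqref{mu} gives $\lambda(b_1)\le2\mu(a,b_1)/\eps\le2\theta'$. Lemma~\ref{stage}, applied to the stage from $S$ to $S_1$, then gives $\ell\le5\theta'$. Furthermore $\gamma(c)\le\eps\theta'$ and
\[
\lambda(c)\le\lambda(a)+\lambda(b_1)+\mu(a,b_1)\le\ell'+\theta'<\lambda(p)-2\theta'.
\]
Thus $\lambda(c)\le\lambda(r)+2\theta'$, by Lemma~\ref{gaps} if $c\ge r$ and by monotonicity otherwise. Using \eqref{rsmall}, we conclude that
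\[
\ell'\le\ell+\lambda(c)\le3\ell+2\theta'\le17\theta',
\]
which contradicts \eqref{tiny}.
\end{proof}

Together with Lemma~\ref{reduction}, this establishes Theorem~\ref{main}.

\section{Sharpness and equality}\label{sec:five}

\begin{proof}[Proof of Observation~\ref{sharp}]
Let $s=n-q$ and $k=2^{j+2}$, so that $j+3\le n$. Take the rows
\[
X=\{000,001,010,100\}\times\{0,1\}^j=(I_{3\cdot2^j},I_{2^j}),
\]
padded with zeros. By Lemma~\ref{split},
\[
\Delta_n(X)=f_{n-1}(2^j)-f_{n-2}(2^j)=\sum_{y<2^j}\binom{n-2-|y|}{s-1}>0 .
\]
A copy $H$ of $H_{n,k}$ is a $(j+2)$-face, so it is constant on one of the $j+3$ nonconstant columns of $X$. At least $2^j$ rows of $X$ take the other value there. Counting only the faces that fix this other value, we get
\[
d_n(X,H)\ge f_{n-1}(2^j)=\sum_{y<2^j}\frac{n-1-|y|}{s}\binom{n-2-|y|}{s-1}\ge\frac{n-1-j/2}{s}\,\Delta_n(X).
\]
The last step is Chebyshev's sum inequality, as both factors are nonincreasing in $|y|$. Finally, $n-1-j/2\ge n/2$.
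\end{proof}

\begin{proof}[Proof of Corollary~\ref{equality}]
We have $k^+\le2^n$, and $h_q(n,k^+)=h_q(n,k)$ by \eqref{known}. So any $k$ rows of a copy of $H_{n,k^+}$ form a minimizer.

Conversely, let $M$ be a minimizer. By Theorem~\ref{main} we may assume that $M$ has the same $q$-patterns as $H_{n,k}$. Suppose that $M$ has a row $x\ge k^+$. Obtain $x'$ by keeping the $q$ leading ones of $x$, or all of them if there are fewer. Then $x'$ is the largest integer not exceeding $x$ that has weight at most $q$, so $x'\ge k^+$. Choose $q$ columns that include the support of $x'$. Some $y<k$ agrees with $x$ on these columns. But then $y\ge x'\ge k$, a contradiction.
\end{proof}

Let us also check that the theorem of \cite{EKL} is a special case. For $s=1$ and $A\subseteq\{0,1\}^N$, the number $\Delta_n(A)$ is the number of edges spanned by $I_{|A|}$ minus the number spanned by $A$, for every $n\ge N$. The set $H\subseteq\{0,1\}^N$ in \eqref{final} satisfies $d_n(A,H)\ge(n-N)|A\mathbin{\triangle}H|$. Letting $n\to\infty$ gives an extremal set $H$ with $|A\mathbin{\triangle}H|\le801\,\Delta_N(A)$.

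\section{Proving Theorem \ref{concave}}\label{sec:six}

We use the standard compression of sections, as in \cite{BL}. The induction works for a nonlinear function because we compress several sets at once. Write $A(Q)$ for the projection of $A\subseteq\{0,1\}^n$ to the coordinates in $Q$. Theorem~\ref{concave} is the case $t=1$ of the following lemma.

\begin{lemma}
Let $0\le q\le n$, and let $\Phi$ be nondecreasing and concave. Among lists $A_1,\ldots,A_t\subseteq\{0,1\}^n$ with prescribed sizes, not all zero, the sum
\[
V=\sum_{|Q|=q}\Phi\Bigl(\sum_{j=1}^t|A_j(Q)|\Bigr)
\]
is minimized by the initial segments $A_j=I_{|A_j|}$.
\end{lemma}

\begin{proof}
We induct on $n$, for all $t$ and $q$. If $q\in\{0,n\}$, then $V$ depends only on the sizes, so let $0<q<n$. Fix a coordinate $i$ and split $A_j=(K_j,L_j)$ along it, with $|K_j|\ge|L_j|$. Replace all $2t$ halves by initial segments of the same sizes in the remaining coordinates.

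If $i\in Q$, then $|A_j(Q)|=|K_j(Q\setminus\{i\})|+|L_j(Q\setminus\{i\})|$. The total contribution of these $Q$ does not increase, by induction for the $2t$ halves. If $i\notin Q$, then $|A_j(Q)|\ge|K_j(Q)|$, with equality after the replacement. The total contribution of these $Q$ does not increase either, by induction for $K_1,\ldots,K_t$.

Every nontrivial replacement lowers the sum of all elements, read as integers. So we may assume that no replacement changes the list. Then any $x<y$ with $x\notin A_j$ and $y\in A_j$ must differ in every coordinate. If there is such a pair, there is a consecutive one, which must be $x=2^{n-1}-1$, $y=2^{n-1}$. No other number below $y$ is then missing, and no other number above $x$ is present. Thus each $A_j$ is an initial segment or equals
\[
E=I_{2^{n-1}-1}\cup\{2^{n-1}\}.
\]

Let $Q_0$ consist of all coordinates but the leading one. Both $E$ and $I_{2^{n-1}}$ are closed under changing ones to zeros, so their projection sizes count their members with support in $Q$. Hence $|E(Q)|-|I_{2^{n-1}}(Q)|$ equals $1$ if $Q$ contains the leading coordinate, $-1$ if $Q=Q_0$, and $0$ otherwise. For $q\le n-2$ we are done by monotonicity.

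Let $q=n-1$, let $c$ be the number of occurrences of $E$ in the list, and put $v(Q)=\sum_j|I_{|A_j|}(Q)|$. Choose a $q$-set $Q_1\ne Q_0$. For every $k$ we have $|I_k(Q_0)|=\min\{k,2^{n-1}\}\ge|I_k(Q_1)|$, with strict inequality for $k=2^{n-1}$. So $v(Q_0)\ge v(Q_1)+c$, and concavity gives
\[
\Phi(v(Q_0)-c)+\Phi(v(Q_1)+c)\ge\Phi(v(Q_0))+\Phi(v(Q_1)).
\]
Monotonicity handles the remaining terms.
\end{proof}

\begin{obs}
For every $\tau>1$, the conclusion of Theorem~\ref{concave} fails for $\Phi(x)=x^\tau$.
\end{obs}

\begin{proof}
Let $a\ge b$, $n=a+b$ and $q=n-1$. Let the rows of $M$ be the $k=2^a+2^b-1$ vectors supported on the first $a$ columns or on the last $b$ columns. Deleting a column of $M$ identifies $2^{a-1}$ pairs of rows for $a$ columns, and $2^{b-1}$ pairs for the other $b$. For $H_{n,k}$ the numbers are $2^{a-1}$ for $a-b$ columns, $2^{a-1}+2^{b-1}-1$ for $b$ columns, $2^b-1$ for one column, and $0$ for the rest. As $a\to\infty$ with $b$ fixed, the sum for $M$ minus the sum for $H_{n,k}$ is
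\[
\tau k^{\tau-1}\bigl(2^{1-\tau}b(2^{b-1}-1)-b2^{b-1}+2^b-1+o(1)\bigr).
\]
This is eventually negative if $b$ is large enough.
\end{proof}

\section{Conclusion}

We have shown that a concept class with nearly the fewest consistent witnesses of size $q<n$ has nearly the same witnesses as a copy of $H_{n,k}$. The bound is sharp up to an absolute constant, and it identifies every case of equality in the theorem of \cite{HKST}.

We did not optimize the constant $801$, and its best value over all $q$ remains to be determined. It would also be interesting to know whether the face-isoperimetric inequality of \cite{BL} for larger alphabets has a stability version with the same factor $n/(n-q)$.

\end{document}
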